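# Prefetching over Large Alphabets in Little More Space than the Table

Claude

*Autonomous unpublished manuscript*

**Abstract:** A static prefetcher consults a table listing $m$ symbols for each of $N$ contexts of length $k$. We show that, on any sequence of $n\ge\max(Nm,k)$ requests fixed in advance, a randomized adaptive prefetcher can come within $O(\sqrt{Nmn}\log^{5/2}n)$ expected hits of the best such table while using only $Nm\operatorname{polylog}n+O(k)$ words of memory. The size of the alphabet enters these bounds only through the length of a word. The same prefetcher competes with tables that change over time. For $k=0$ we obtain a caching policy with polylogarithmic memory per cached page and polylogarithmic amortized time per request, whose expected regret and number of fetches are both at most $\sqrt{mn}\operatorname{polylog}n$. For sufficiently large alphabets, our regret and memory are optimal up to polylogarithmic factors when $k=0$ or $N\ge(8m)^k$. Randomness is essential: for $k=0$ and sufficiently large lengths and alphabets, $M$ bits of deterministically updated memory force regret $\Omega(mn/(M+m))$.

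**Keywords:** sequence prediction; prefetching; alphabet size; memory; regret

## 1. Introduction

Since Hannan's work in the 1950s [1], the usual way to predict an arbitrary sequence has been to count what has happened and favour what has happened most. Feder, Merhav and Gutman [2] applied this idea within contexts, and Krishnan and Vitter [3] applied it to prefetching, where the predictor names $m$ pages before each request. Because the set of pages is enormous, Gagie [4] asked how the size $\sigma$ of the alphabet limits our ability to compete with the best static table of contexts of length $k$. He showed that on sequences of length $n$ we can compete when $k\le\log_\sigma n-3-\epsilon$, and cannot when $k\ge\log_\sigma n$. Ziv and Merhav [5] found a related threshold for binary context trees.

A large alphabet causes a second difficulty, which was noticed as soon as such prefetchers were implemented [6]: the counts may not fit in memory. A good table can be small even when the sequence contains a huge number of distinct contexts and symbols, but a predictor that counts must keep track of many entries it will never use. In this paper we ask whether competing with a table takes much more memory than storing it.

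Two lines of work bear on this question. The first is no-regret caching, where the regret is the number of hits lost relative to the best static choice. For $k=0$ and $\sigma\ge2m$ the optimal regret is $\Theta(\sqrt{mn})$ [7,8]. There are extensions to contexts [9], to fetching costs [10] and to logarithmic update time [11]. These policies keep weights for pages outside the cache, and their memory is not bounded by the size of the cache times a polylogarithmic factor. Bura et al. [12] reduced the number of counters, but for stochastic requests.

The second line is prediction with expert advice in bounded memory [13–17]. For $m=1$ and $k=0$, treating each symbol as an expert, Peng and Rubinstein's algorithm [15] has regret about $\sqrt{\sigma n/M}$ with $M$ bits. This is optimal for general experts [13], but it says nothing once $\sigma\ge Mn$. Peng and Rubinstein asked what can be gained when the losses have more structure.

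We show that, for sequences fixed in advance, memory within a polylogarithmic factor of the table's size, plus the current context, suffices for expected regret $\sqrt{Nmn}\operatorname{polylog}n$ against tables with $N$ contexts, whatever the alphabet. To our knowledge, this is the first such bound for caching or prefetching. When $N$ and $m$ are constant, the memory is polylogarithmic in $n$, whereas deterministic counting needs about $\sqrt n$ bits already for $k=0$. We have not tried to minimize the powers of $\log n$, and they are too large for practical use.

In Section 2 we define tables, schedules of tables and regret. In Section 3 we compete with a single symbol, and in Section 4 with any schedule. In Section 5 we show that, for $k=0$, the cache need change only rarely. In Section 6 we prove the lower bounds. Each result is stated after the argument that proves it.

## 2. Tables and Regret

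Let $S=s_{1-k}\ldots s_n$ be a sequence over an alphabet of size $\sigma$. A *prefetcher* reads the first $k$ symbols and then, for $t=1,\ldots,n$, names a set of at most $m$ symbols before reading $s_t$. It scores a *hit* if the set contains $s_t$. The *context* of $s_t$ is $w_t=s_{t-k}\ldots s_{t-1}$. The sequence is arbitrary but does not depend on the prefetcher's random bits.

A *table* assigns a *row* of at most $m$ symbols to each of at most $N$ contexts; we take $N=1$ when $k=0$. A *schedule* is a sequence of tables $T_1,\ldots,T_n$, which may be chosen with full knowledge of $S$. It scores a hit at time $t$ if $T_t$ has a row for $w_t$ containing $s_t$. Starting from the empty table, the schedule pays $m$ each time it adds a context, with any initial row, and 1 each time it adds a symbol to an existing row. Deletions are free. We write $\Delta$ for the total *cost*, so a static table has $\Delta\le Nm$. A prefetcher's *regret* against a schedule is the schedule's number of hits minus the prefetcher's expected number.

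For example, let $S=\mathsf{MISSISSIPPI}$, $k=1$ and $N=m=2$. The static table with rows $\mathsf I\mapsto\{\mathsf S,\mathsf P\}$ and $\mathsf S\mapsto\{\mathsf S,\mathsf I\}$ has cost 4 and scores 7 hits out of 10. If we replace the second row by $\mathsf P\mapsto\{\mathsf P,\mathsf I\}$ once it is no longer needed, we have cost 6 and score 9 hits.

When $m=1$ and $N$ is at least the number of distinct contexts, the best static table scores $|S|P_k(S)-k$ hits, where $P_k(S)$ is Gagie's $k$th-order empirical predictability [4]. We do not assume that $N$ is this large.

Throughout, $n\ge2$, $Nm\le n$ and $k\le n$, and the prefetcher knows $n$, $\sigma$, $N$, $m$ and $k$. A word has $\Theta(\log(n\sigma))$ bits, and $\log$ means $\log_2$. We let $L$ be the smallest power of 2 with $2^L\ge n^5$, so $L=\Theta(\log n)$. Our constructions use a parameter $D\le n$, also a power of 2, which controls their accuracy but does not affect their memory bounds.

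## 3. Upper Bound for One Symbol

We first build a predictor that makes at most one guess at a time on a sequence $s_1\ldots s_\ell$, with $\ell\le n$, and competes with every fixed symbol. It is a stack of *layers*, each of which recovers a small fraction of the regret of the predictor below it. Improving repeatedly on a baseline is a known strategy for experts [14,15,17], and following the symbols at sampled positions is a known strategy for data streams [18]. What we need is an eviction rule that keeps very few symbols, yet cannot often evict a good one without earning a profit.

A layer observes a *baseline* predictor that does not depend on the layer's random bits. We condition on the baseline's behaviour, and let $b_t$ be 1 if it guesses $s_t$ and 0 otherwise. The layer keeps a list of *candidates*. Each has a symbol, an integer *score*, and a *level*, which is the floor of the logarithm of the highest score it has had. After reading $s_t$, the layer does the following:

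1. For each candidate, with symbol $c$ say, it adds $\mathbf 1[s_t=c]-b_t$ to the score, updates the level, and deletes the candidate if the score is 0.
2. With probability $1/D$, using a fresh coin, it creates a candidate with symbol $s_t$ and score 1.
3. It simultaneously deletes every candidate whose level is at most that of some younger candidate.

Scores never exceed $n$, so the levels lie in $\{0,\ldots,L-1\}$. After step 3 there is at most one candidate on each level. Notice that *nothing that happens to a candidate depends on older candidates*.

Before it starts, the layer draws $i$ and $j$ independently and uniformly from $\{0,\ldots,L-1\}$. If $j<i$ and there is a candidate on level $j$, the layer guesses that candidate's symbol. Otherwise it copies the baseline. The candidates do not depend on $i$ or $j$.

Let $c_i$ be the number of candidates that ever reach level $i$, so that $c_0$ is the number created, and let

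$$W=\sum_{i=0}^{L-1}2^ic_i .$$

Guessing a candidate's symbol instead of copying the baseline changes our number of hits by exactly the change in that candidate's score. Let $G_j$ be the sum of the score changes that candidates undergo in steps they begin on level $j$. Consider a candidate's contribution to $\sum_{j<i}G_j$. It is $2^i-1$ if the candidate reaches level $i$, and at least $-1$ otherwise. Hence $\sum_{j<i}G_j\ge2^ic_i-c_0$, and the layer's expected gain over the baseline is

$$\frac1{L^2}\,\mathrm E\sum_i\sum_{j<i}G_j\ \ge\ \frac{\mathrm E[W]-L\ell/D}{L^2}. \tag{1}$$

We now show that $W$ is large whenever the baseline has large regret. Fix a symbol $a$ and let

$$X(t)=\sum_{u\le t}\bigl(\mathbf 1[s_u=a]-b_u\bigr),\qquad R=X(\ell).$$

Suppose that $R\ge4D$. For $h=1,\ldots,\lceil R/2\rceil$, let $t_h$ be the last time at which $X$ rises from $h-1$ to $h$. Then $s_{t_h}=a$, and $X(t)\ge h$ for all $t\ge t_h$. A candidate created at time $t_h$ has score $X(t)-h+1\ge1$ for as long as it exists, so only step 3 can delete it. Call $h$ *blocked* if such a candidate, had it been created, would have been deleted. Whether $h$ is blocked depends only on the coins after time $t_h$.

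Suppose $h$ is blocked and the deletion would happen at time $u$. Levels never decrease, so at time $u$ some younger candidate has just reached a level $j$ at least as high as that of ours; here creation counts as reaching level 0. The younger candidate does this whether or not ours exists, so the event is counted in $c_j$. Moreover,

$$1\le X(u)-h+1<2^{j+1}.$$

Thus each event counted in $c_j$ blocks fewer than $2^{j+1}$ values of $h$, and at most $2W$ values are blocked in all.

On the other hand, suppose $h$ is not blocked and a candidate is created at time $t_h$. It ends with score $R-h+1\ge R/2$. If its final level is $j$, then it contributes $2^{j+1}-1\ge R/2$ to $W$.

It follows that, if $W<R/8$, then at least $R/4$ values of $h$ are unblocked and no candidate is created at any of the corresponding times. Reveal the coins from last to first. Just before revealing the coin at time $t_h$ we know whether $h$ is blocked, so this event has probability at most $(1-1/D)^{R/4}\le1/e$. Therefore $\mathrm E[W]\ge R/16$ when $R\ge4D$. Since $W\ge0$, for every value of $R$ we have

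$$\mathrm E[W]\ge(R-4D)/16. \tag{2}$$

Let $R^*=4D+16L\ell/D$. By (1) and (2), the layer gains at least $(R-R^*)/(16L^2)$ in expectation.

Now stack $16L^3$ layers with independent random bits on top of a predictor that never guesses. Each layer uses the one below as its baseline, and we output the top layer's guess. Let $R_p$ be the number of occurrences of $a$ minus the number of hits of layer $p$. Conditioning on the lower layers and then averaging gives

$$\mathrm E[R_p]-R^*\le\Bigl(1-\frac1{16L^2}\Bigr)\bigl(\mathrm E[R_{p-1}]-R^*\bigr).$$

Since $R_0\le n$, the top layer's regret is at most $R^*+e^{-L}n\le R^*+1$.

Finally, the output changes only when a candidate enters or leaves the level its layer is following. This happens at most twice per candidate, even if we count discarding all the candidates at the end.

**Lemma 1** *There is a randomized predictor that uses $O(L^4)$ words and $O(L^4)$ time per symbol and guesses only symbols it has read. On any fixed sequence of length $\ell\le n$, its regret against every fixed symbol is at most $5D+16L\ell/D$, and its guess changes at most $32L^3\ell/D$ times in expectation.*

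## 4. Upper Bound for Tables

We would like to run one copy of this predictor for each entry of the table. However, we do not know the entries, different copies may guess the same symbol, and together they may guess more than $m$ symbols. We will run polylogarithmically many copies per entry, arranged so that a good selection of them exists, and learn to select with counters.

We describe the counters abstractly. They can be seen as a variant of Misra and Gries's algorithm [19], analysed like online gradient descent [20]. Let $V$ be a finite set, and keep a counter $y_v$, initially 0, for each $v\in V$. At time $t$ we receive a set $E_t\subseteq V$ and then a set $H_t\subseteq E_t$ with $|H_t|\le r$.

- On receiving $E_t$, while $\sum_{v\in E_t}y_v>mD$, we decrement every positive counter in $E_t$.
- On receiving $H_t$, we earn $p_t=\min\bigl(1,\sum_{v\in H_t}y_v/D\bigr)$. If $p_t<1$, we increment every counter in $H_t$.

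The counters stay between 0 and $D$. There are at most $rn$ increments, and hence at most $rn$ decrements.

Let $U_0=\emptyset$, and let $U_1,\ldots,U_n\subseteq V$ satisfy $|U_t\cap E_t|\le m$ and $|U_t\cap H_t|\le1$. Put $Q=\sum_t|U_t\setminus U_{t-1}|$, and consider the potential

$$\Phi=\sum_{v\in V}\bigl(y_v-D\cdot\mathbf 1[v\in U_t]\bigr)^2 .$$

It starts at 0 and is never negative. Each element entering or leaving $U_t$ raises it by at most $D^2$, for a total of at most $2QD^2$. Decrementing the set $F$ of positive counters in $E_t$ changes it by

$$|F|-2\Bigl(\sum_{v\in F}y_v-D|U_t\cap F|\Bigr)\le|F|,$$

because the sum exceeds $mD$. Incrementing the counters in $H_t$ changes it by $|H_t|-2D(|U_t\cap H_t|-p_t)$. Adding all the changes gives

$$2D\sum_{t:\,p_t<1}\bigl(|U_t\cap H_t|-p_t\bigr)\le2QD^2+2rn .$$

The omitted terms, with $p_t=1$, are not positive.

**Lemma 2** *For any positive integers $m$ and $D$, and any sets $E_t$, $H_t$ and $U_t$ as above, $\sum_tp_t\ge\sum_t|U_t\cap H_t|-QD-rn/D$.*

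To separate the entries of an unknown table, we use two-level hashing in the manner of Fredman, Komlós and Szemerédi [21], keeping several second-level functions at once. Keys are elements of a sufficiently large field of characteristic 2 whose elements fit in a word. Given $K\le n$, let $K'$ be the power of 2 with $K\le K'<2K$. Choose an $L$-wise independent function $f$ from keys to $K'$ *buckets*. Independently, choose $L$ pairwise independent functions $f_1,\ldots,f_L$, each with $L^2$ values. Random polynomials provide all these functions in $O(L)$ words. A *cell* is a set

$$\{x:\ f(x)=b,\ f_j(x)=z\},$$

indexed by $(b,j,z)$. There are at most $2KL^3$ cells, and each key lies in $L$ of them.

Call a set of at most $K$ keys *good* if each bucket contains fewer than $L$ of them and, for each bucket, some $f_j$ is injective on those it contains. For a fixed set, the first condition fails with probability at most $K'\binom KL K'^{-L}\le K/L!$. Given the first condition, each $f_j$ fails on a given bucket with probability at most $1/2$, so the second condition fails with probability at most $K2^{-L}$. The set is therefore good with probability at least $1-2/n^4$.

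Suppose a set changes over time and is always good. Whenever a bucket receives a new key, choose an $f_j$ that is injective on the bucket's current keys, and assign each of them its cell for that $j$. At every time, the keys then have *pairwise disjoint* cells, and each insertion causes at most $L$ assignments. These assignments are used only in the analysis.

We can now describe the prefetcher. It keeps the current context and its Karp–Rabin fingerprint [22], which serves as the context's key. With probability at least $1-1/n^2$, distinct contexts in $S$ have distinct fingerprints. It chooses one family of cells for contexts, with $K=N$, and another for symbols, with $K=m$. A *box* is a product of a context cell and a symbol cell. For a box $B$, let $S_B$ be the subsequence of those $s_t$ with $(w_t,s_t)\in B$.

A *slot* is a pair $(B,i)$ with $0\le i<L$. It runs the predictor of Lemma 1 on $S_B$, restarting with fresh random bits after every $2^i$ elements. Restarting at all scales is a standard way to compete on intervals [23]. There are at most $4NmL^7$ slots, and each request is passed to $L^3$ of them.

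We run the counters with $V$ the set of slots. The set $E_t$ consists of the slots whose context cells contain $w_t$, and $H_t$ consists of the slots in $E_t$ whose current guess is $s_t$. A slot guesses only symbols in its own symbol cell, so we can take $r=L^3$. After the decrements at time $t$, we compute

$$x_t(a)=\min\Bigl(1,\ \frac1D\sum_{v\in E_t\text{ guessing }a}y_v\Bigr).$$

These numbers sum to at most $m$, and we round them by systematic sampling [24]. That is, we lay intervals of $Dx_t(a)$ integers end to end in $[0,mD)$, choose a random residue modulo $D$, and name the symbols whose intervals contain an integer with that residue. This names at most $m$ symbols and scores a hit with probability $x_t(s_t)=p_t$.

The memory is $O(NmL^{11}+k)$ words. For each context cell we keep the sum of its counters and a list of the positive ones, so the time spent decrementing can be charged to increments. Since $|E_t|=O(mL^5)$, the amortized time per request is $m\operatorname{polylog}(n\sigma)$.

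To bound the regret, fix a schedule of cost $\Delta$. We may assume that all its contexts occur in $S$. It involves at most $n$ sets of contexts and $nN$ rows. With probability at least $1-5/n^2$, the fingerprints are distinct and all these sets and rows are good. Condition on such a choice of hash functions.

Assign disjoint cells to the table's contexts as described above and, separately within each row, assign disjoint cells to its symbols. Each entry $(w,a)$ of $T_t$ then has a box containing it, and these boxes are pairwise disjoint. A *stint* is a maximal period during which an entry stays in the table with the same box. Adding a context starts at most $Lm$ stints, and adding a symbol to a row starts at most $L$. Thus there are at most $L\Delta$ stints.

A stint of $(w,a)$ with box $B$ covers a substring of $S_B$. Split this substring into at most $2L$ *blocks*, each of which has length $2^i$ for some $i$ and starts after a multiple of $2^i$ elements of $S_B$. Each block is one complete run of the slot $(B,i)$. We have three facts:

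- there are at most $2L^2\Delta$ blocks in all;
- their total length is at most $n$, because the boxes in use at any time are disjoint;
- every hit scored by $(w,a)$ during a stint is an occurrence of $a$ in one of that stint's blocks.

The blocks do not depend on the slots' random bits. By Lemma 1, the expected number of correct guesses in these runs is at least the schedule's number of hits minus

$$10L^2\Delta D+16Ln/D. \tag{3}$$

We define $U_t$ as follows. For each stint in progress at time $t$ that still has an element of its substring to come, at time $t$ or later, include the slot responsible for the block containing the next such element. At most one of the table's contexts has an assigned cell containing $w_t$, whether or not $w_t$ is itself in the table, so $|U_t\cap E_t|\le m$. A slot in $H_t$ has a box containing $(w_t,s_t)$, so disjointness gives $|U_t\cap H_t|\le1$. Furthermore, $\sum_t|U_t\cap H_t|$ is exactly the number of correct guesses in the runs above, and $Q$ is at most the number of blocks.

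Combining Lemma 2 with (3), and allowing for the failure of the hash functions, we find that the regret is at most

$$12L^2\Delta D+(L^3+16L)\,n/D+5/n. \tag{4}$$

If $1\le\Delta\le n$ and $D$ is within a factor of 2 of $\sqrt{n\log n/\Delta}$, this is $O(\sqrt{\Delta n}\log^{5/2}n)$. That bound is trivial when $\Delta=0$ or $\Delta>n$.

We need not know $\Delta$. Run one copy of the prefetcher for each power of 2 up to $n$, sharing the stored context. Apply the counters once more, with one counter per copy, with $E_t$ the set of all copies and $H_t$ the set of those that score a hit. Use 1 in place of $m$, and a power of 2 of order $\sqrt{nL}$, say $D'$, in place of $D$. If we follow copy $v$ with probability $y_v/D'$ then, by Lemma 2, we lose only $O(\sqrt{nL})$ hits against any single copy.

**Theorem 1** *For any alphabet size $\sigma$ and any $n\ge\max(2,Nm,k)$, there is a randomized prefetcher that uses $O(Nm\log^{12}n+k)$ words and $m\operatorname{polylog}(n\sigma)$ amortized time per request, with the following property. On every sequence fixed in advance, its regret against every schedule is*

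$$O\bigl(\sqrt{\Delta n}\,\log^{5/2}n\bigr),$$

*where $\Delta$ is the schedule's cost. In particular, its regret against the best static table is $O(\sqrt{Nmn}\log^{5/2}n)$.*

## 5. Upper Bound for Caching

When $k=0$, the set named by the prefetcher is an ordinary cache, and a schedule is any offline way of managing that cache. In this setting we should also count *fetches*, that is, insertions into the cache, and we should not spend time proportional to $m$ on every request. Consider the prefetcher of Section 4 with a single value of $D$.

The set $E_t$ is now constant, so the vector $x_t$ changes only when a counter or a guess changes. There are at most $2L^3n$ changes to counters, each moving the vector by at most $1/D$ in $\ell_1$ norm. By Lemma 1 there are at most $32L^6n/D$ changes to guesses in expectation, each moving it by at most 2. Its expected total movement is therefore $O(L^6n/D)$.

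It remains to round the vector so that small movements rarely change the cache. We use rounding on a tree, an idea due to Srinivasan [25] and used for correlated rounding by Chen et al. [26], and prove the version we need.

Put weights from $\{0,1/D,\ldots,1\}$ on the leaves of a complete binary tree of depth $d$, and let $\omega_v$ be the total weight below node $v$. We assign each node an integer $Z_v$, from the top down. Let $\xi$ be uniform in $[0,1)$, and give the root the value $\lfloor\omega_{\mathrm{root}}+\xi\rfloor$. For a node $v$ with children $l$ and $l'$, let $\pi_v$ be the distribution of the pair

$$\bigl(\lfloor\omega_v+\xi\rfloor,\ \lfloor\omega_l+\xi\rfloor\bigr).$$

Condition $\pi_v$ on its first coordinate being $Z_v$, and let $Z_l$ be the $\xi_v$-quantile of its second coordinate. Here the $\xi_v$ are independent uniform variables, drawn once and for all. Set $Z_{l'}=Z_v-Z_l$.

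The difference $\lfloor\omega_v+\xi\rfloor-\lfloor\omega_l+\xi\rfloor$ has the same distribution as $\lfloor\omega_{l'}+\xi\rfloor$. By induction, each $Z_v$ is $\lfloor\omega_v\rfloor$ or $\lceil\omega_v\rceil$ and has mean $\omega_v$. We select the leaves with value 1.

If $Z_v$ has two possible values, then either the lower one forces both children to round down or the higher one forces both to round up. Hence changing $Z_v$, with the weights below $v$ fixed, changes exactly one child's value and ultimately exactly one leaf's. Changing one leaf's weight can therefore change only that leaf's value and one leaf's value in each of the $d$ subtrees hanging off its path. We can find these changes in $O(d^2)$ time.

Now suppose one weight changes by $1/D$. The root's value changes with probability $1/D$. For a node $v$ on the path, the old and new distributions $\pi_v$ and $\pi'_v$ have total variation distance at most $2/D$. The old and new values of its child $l$ lie in a common pair of consecutive integers, so taking quantiles couples them optimally. The probability that $Z_v$ stays the same while $Z_l$ changes is thus at most

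$$\sum_z\pi_v(z)\,\mathrm{TV}\bigl(\pi_v(\cdot\mid z),\pi'_v(\cdot\mid z)\bigr)\le2\,\mathrm{TV}(\pi_v,\pi'_v)\le4/D,$$

where $z$ ranges over first coordinates possible under both distributions. So, except with probability $(4d+1)/D$, no value changes at all. Larger changes can be split into steps of $1/D$ for the analysis.

**Lemma 3** *If the weights sum to at most $m$, this rule selects at most $m$ leaves, each with probability equal to its weight. Changing one weight by $\delta$, independently of the rule's random variables, takes $O(d^2)$ time and changes $O(d^2|\delta|)$ selections in expectation.*

We take at least as many leaves as slots, with $d=O(L)$. Using a search tree and a free list, we give a leaf to each symbol $a$ with $x_t(a)>0$, and reuse a leaf only after its weight has returned to 0. The counters do not depend on the rounding, so Lemma 3 applies. The expected number of fetches is $O(L^8n/D)$, and bound (4) still holds. Each request causes $O(L^3)$ amortized changes to weights, so the amortized time is polylogarithmic.

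The uniform variables are compared only with fractions whose denominators are at most $D$. Truncating them to $O(\log n)$ bits therefore changes no comparison, except with probability $n^{-3}$. This adds $O(1)$ to the expected regret and number of fetches. We choose $D$ as after (4).

**Theorem 2** *Let $k=0$ and let $\Delta$ be given, with $m\le\Delta\le n$. There is a randomized policy for a cache of size $m$ that uses $O(m\log^{11}n)$ words and $\operatorname{polylog}(n\sigma)$ amortized time per request. On every sequence fixed in advance, it makes $O(\sqrt{\Delta n}\log^8n)$ fetches in expectation and has regret $O(\sqrt{\Delta n}\log^{5/2}n)$ against every schedule of cost at most $\Delta$. Taking $\Delta=m$ covers all static caches.*

## 6. Lower Bounds

In this section, a prefetcher with $M$ bits of memory is one that has at most $2^M$ states between requests. It may use a clock, unlimited computation and random bits free of charge.

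Assume for now that $k=0$ or $N\ge(8m)^k$. For $\beta\in\{2m,8m\}$, let $q=\lfloor N/\beta^k\rfloor$ and consider sequences

$$s_t=(t\bmod q,\ z_t),\qquad z_t\in\{1,\ldots,\beta\}.$$

They use at most $8Nm$ symbols. They have $N'=q\beta^k$ possible contexts, where $N/2\le N'\le N$, and each context has $\beta$ possible successors.

For the regret we extend the usual argument for $k=0$ [8]. Let $\beta=2m$ and choose the $z_t$ independently and uniformly, so that every prefetcher has at most $n/2$ expected hits. Group each context's successors into $m$ pairs, and consider a segment of $\ell\ge Nm$ requests. For one context and one pair, let $C$ count the requests in the segment that have that context and belong to that pair. Let $Y$ be the difference between the counts for the pair's two members. Then

$$\mathrm E[C]\ge\frac{\ell}{2N'm}\ge\frac12 .$$

Two events counted in $C$ are independent if they are more than $k$ steps apart. If they are $j\le k$ steps apart, the later has conditional probability at most $2^{1-j}$ given the earlier. Hence $\mathrm E[C^2]\le\mathrm E[C]^2+5\,\mathrm E[C]\le11\,\mathrm E[C]^2$.

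Now $Y$ is the final value of a martingale whose squared increments sum to $C$. Thus $\mathrm E[Y^2]=\mathrm E[C]$ and, by Burkholder's inequality [27], $\mathrm E[Y^4]=O(\mathrm E[C^2])$. By Hölder's inequality,

$$\mathrm E|Y|\ge\frac{\mathrm E[Y^2]^{3/2}}{\mathrm E[Y^4]^{1/2}}=\Omega\bigl(\sqrt{\mathrm E[C]}\bigr).$$

The table that lists the more frequent member of every pair scores $\ell/2+\sum|Y|/2$ hits in the segment, which is $\ell/2+\Omega(\sqrt{Nm\ell})$ in expectation. If $Nm\le\Delta\le n$, we can divide the requests into $\lfloor\Delta/(Nm)\rfloor$ nearly equal segments and use a new table for each. This gives regret $\Omega(\sqrt{\Delta n})$.

For the memory, let $\beta=8m$ and make $z_t$ periodic with period $P$, choosing the values in one period independently and uniformly. If $k=0$, take $P=m$, so that a static table scores $n$ hits.

If $k\ge1$, take $P=N'm/4$, which is a multiple of $q$ and at least $2k$. Two distinct positions in the period that agree modulo $q$ have the same context with probability $\beta^{-k}$, since the $k$ required equalities form no cycle. A position therefore shares its context with at most $m/4$ others in expectation, and with fewer than $m$ others with probability at least $3/4$. So the table listing all successors of the contexts that occur at most $m$ times per period has at least $3n/4$ expected hits.

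Suppose that $M\le Nm/32$, so $M\le P/4$, and fix the prefetcher's random bits. From any fixed starting state, its hits on $\ell\le P$ consecutive requests each have conditional probability at most $1/8$. By the Azuma–Hoeffding bound on moment generating functions, the expected maximum number of hits over all $2^M$ starting states is at most

$$\ell/8+\sqrt{\ell M\ln2/2}\le\ell/8+0.3P .$$

Summing over periods, the prefetcher has at most $n/8+0.3(n+P)$ expected hits. This is less than $3n/4$ when $k=0$. When $k\ge1$ it is at most $n/2$, because $P\le n/4$.

**Theorem 3** *Suppose that $k=0$ or $N\ge(8m)^k$, that $\sigma\ge8Nm$, and that $Nm\le\Delta\le n$. Every prefetcher has regret $\Omega(\sqrt{\Delta n})$ on some sequence against some schedule of cost at most $\Delta$. Every prefetcher with at most $Nm/32$ bits of memory has regret at least $n/4$ on some sequence against some static table.*

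Finally, let $k=0$ and consider a prefetcher that *updates its memory deterministically*. This means that its next state is a function of its state, the time and the request. It may still draw its cache at random, from a distribution depending on the state and the time. For example, Lemma 2 with one counter per symbol gives such a prefetcher. It has regret $mD+n/D$ against static tables and stores $O(mD)$ positive counters. We show that this trade-off is essentially the best possible.

Let $P$ be the least multiple of $m$ that is at least $8(M+1)$. Divide time into rounds of $P$ requests, and give each position in a round its own subalphabet of $8P$ symbols. From any state, a uniformly random round yields at most $m/8$ expected hits. So at least half of the possible rounds yield at most $m/4$, and at least a $2^{-M}$ fraction of those lead to the same next state.

Continuing from that state, we obtain sets $V_1,\ldots,V_g$ of rounds, where $g=\lfloor n/P\rfloor$, each of density at least $2^{-M-1}$. However we choose one member of each set, the prefetcher has at most $m/4$ expected hits per round.

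Split the $P$ positions into groups of $m$. The densities of the projections of $V_i$ onto the groups have product at least $2^{-M-1}$. If $\delta$ is the density for a random group, then

$$\mathrm E[\ln(1/\delta)]\le(M+1)m/P\le m/8 .$$

Let $\mu$ be the expected Hamming distance from a uniformly random $m$-tuple to a set of density $\delta$. The bounded-differences inequality [28] gives $\delta\le e^{-2\mu^2/m}$, that is, $\mu\le\sqrt{(m/2)\ln(1/\delta)}$. By concavity, a random tuple on a random group has expected distance at most $m/4$ from the projection of $V_i$. Hence some fixed group and tuple have distance at most $m/4$ on average over $i$.

From each $V_i$, choose a member that agrees best with this tuple. The static cache holding the tuple's $m$ symbols scores at least $3gm/4$ hits, and the prefetcher scores at most $gm/4$. By averaging, we can fill the remaining positions so that the prefetcher gains at most $m/8$ more. If $g\ge1$, its regret is at least $3gm/8\ge mn/(6P)$.

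**Theorem 4** *Let $k=0$, let $P$ be the least multiple of $m$ that is at least $8(M+1)$, and suppose that $n\ge P$ and $\sigma\ge8P^2$. Every prefetcher with $M$ bits of deterministically updated memory has regret at least*

$$\frac{mn}{6P}=\Omega\Bigl(\frac{mn}{M+m}\Bigr)$$

*on some sequence against some static cache, even if it chooses its own cache at random.*
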